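# THE RADIAL WEIGHTS FOR WHICH ZHONG'S COERCIVITY RESULT HOLDS FOR NONSMOOTH FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

We determine all functions $h:[0,+\infty)\to[0,+\infty)$, with no regularity assumed, for which the asymptotic theorem of Motreanu, Motreanu, and Paşca and its coercivity corollary hold for all locally Lipschitz plus convex lower semicontinuous functionals on a nonzero real Banach space. The exact condition is that $1/(1+h)$ has no integrable majorant and, if the space is infinite dimensional, that $h$ is locally bounded on some half-line. Sufficiency comes from an alternative which involves no weight. If a lower semicontinuous functional has a finite lower limit $\alpha$ at infinity, then either it has bounded Palais-Smale sequences arbitrarily far from the origin at levels arbitrarily close to $\alpha$, or one can choose a point on almost every large sphere so that the values tend to $\alpha$ and the slopes are dominated by an integrable function of the radius.

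## 1. Introduction

Let $X\neq\{0\}$ be a real Banach space. The functionals which motivate this paper are the sums

$$I=\Phi+\Psi \tag{1.1}$$

of a locally Lipschitz function $\Phi:X\to\mathbb R$ and a proper, convex, lower semicontinuous (l.s.c.) function $\Psi:X\to\mathbb R\cup\{+\infty\}$. Clarke's generalized directional derivative [7] is denoted by

$$\Phi^0(u;v)=\limsup_{w\to u,\ t\to0^+}\frac{\Phi(w+tv)-\Phi(w)}{t}. \tag{1.2}$$

Throughout, $h:[0,+\infty)\to[0,+\infty)$ is an arbitrary function and $\omega=1/(1+h)$.

*Definition 1.1.* A functional $I$ of the form (1.1) satisfies $(\mathrm{PS})_h$ if a sequence $(u_n)$ has a convergent subsequence whenever $I(u_n)$ is bounded and, for some $\epsilon_n\to0^+$,

$$\Phi^0(u_n;v-u_n)+\Psi(v)-\Psi(u_n)\ge-\frac{\epsilon_n}{1+h(\|u_n\|)}\|v-u_n\|,\quad\forall v\in X,\ \forall n. \tag{1.3}$$

This Palais-Smale condition was introduced by Motreanu, Motreanu, and Paşca [17] for the weights of Zhong [26], that is, for $h$ continuous and nondecreasing with

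$$\int_0^{+\infty}\frac{dr}{1+h(r)}=+\infty. \tag{1.4}$$

The choice $h=0$ covers the conditions of Chang [6] and Szulkin [23], and $h(r)=r$ covers that of Cerami [5].

*Definition 1.2.* The function $h$ is *admissible for $X$* if, for every $I$ of the form (1.1) with $\alpha:=\liminf_{\|v\|\to+\infty}I(v)\in\mathbb R$ and every sequence of positive numbers $\epsilon_n\to0$, there is a sequence $(u_n)$ satisfying (1.3), $\|u_n\|\to+\infty$, and $I(u_n)\to\alpha$.

In these terms, the main result of [17], Theorem 2.3 there, says that Zhong's weights are admissible. Consequently, for these weights, $(\mathrm{PS})_h$ and $\alpha>-\infty$ force $I$ to be coercive, that is, $\alpha=+\infty$ [17, Corollary 2.4].

Unweighted results of this kind are due to Čaklović, Li, and Willem [4], Brézis and Nirenberg [3], Goeleven [13], and Motreanu and Motreanu [15]. Corvellec [8] treated l.s.c. functions on complete metric spaces, and sequences of such functions are studied in [16]. The weighted result for Gâteaux differentiable functionals is Zhong's [26]. Suzuki [22] removed the continuity of $h$ and showed that Zhong's condition is, in a sense, the weakest possible for nondecreasing $h$. Turinici [24, 25] developed the underlying variational principles for monotone weights, with a nonexpansive function in place of the norm. Continuous weights which are not monotone can be handled by Corvellec's change of metric [9]. As far as we know, all these results require $h$ to be monotone or continuous, and they produce one sequence for each given $h$.

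The purpose of this paper is to find all admissible functions $h$. The answer involves two conditions:

- **(H1)** $1/(1+h)$ has no Lebesgue integrable majorant on $[0,+\infty)$;
- **(H2)** for some $R\ge0$, $h$ is bounded on the bounded subsets of $[R,+\infty)$.

For measurable $h$, (H1) is just (1.4). Theorem 2.5 shows that admissibility is equivalent to (H1) when $\dim X<\infty$, and to (H1) together with (H2) when $\dim X=\infty$. The same conditions are necessary and sufficient for the coercivity corollary. For instance, in every infinite dimensional space that corollary can be destroyed by modifying $h=0$ on a countable set.

Sufficiency is derived from Theorem 2.3, which concerns any l.s.c. function with a finite lower limit at infinity and mentions no weight. Unless there are bounded Palais-Smale sequences arbitrarily far away at levels approaching $\alpha$, it replaces the sequence of [17] by a family of points, one on almost every large sphere, whose slopes have an integrable bound. This one family serves all weights satisfying (H1).

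Ekeland's principle only produces points near a prescribed sphere, which is of no use for a discontinuous weight. The main step, Theorem 2.1, is to place them exactly on the sphere. We do so by penalizing with the primitive of the characteristic function of a compact set of radii.

Several ideas are borrowed. Exploiting the almost everywhere differentiability of a monotone value function is Struwe's monotonicity trick [21]. The link between extrema on spheres and Lagrange multipliers appears, under compactness assumptions, in Schechter and Tintarev [20] and, for polynomials, in Phạm [18]. We use a separable reduction of the type familiar in nonsmooth analysis [12]. The counterexample showing the necessity of (H2) is built around a bounded tube of infinite length, a device used by Azagra and Jiménez-Sevilla [2] in connection with Rolle's theorem.

The results are stated in Section 2. Theorems 2.1 and 2.3 are proved in Section 3, and Theorem 2.5 in Section 4.

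## 2. Main results

Let $(M,d)$ be a nonempty complete metric space, let $f:M\to\mathbb R\cup\{+\infty\}$ be l.s.c., and let $F:M\to\mathbb R$ be $1$-Lipschitz. The model case is $M=X$, $F=\|\cdot\|$. When $f(u)<+\infty$, the strong slope [10] of $f$ at $u$ is

$$|\nabla f|(u)=\limsup_{v\to u}\frac{[f(u)-f(v)]^+}{d(u,v)},$$

with the value $0$ at isolated points. With $\inf\emptyset=+\infty$, set

$$\mu(r)=\lim_{\delta\to0^+}\inf\{f(u):|F(u)-r|<\delta\},\quad r\in\mathbb R. \tag{2.1}$$

The function $\mu:\mathbb R\to[-\infty,+\infty]$ is l.s.c., and $\mu(F(u))\le f(u)$ for all $u$. We call $r$ *stationary* if $\mu(r)\in\mathbb R$ and there is a sequence $(v_k)$ with

$$F(v_k)\to r,\qquad f(v_k)\to\mu(r),\qquad|\nabla f|(v_k)\to0. \tag{2.2}$$

In the model case, $(v_k)$ is a bounded Palais-Smale sequence for the strong slope.

Our first result is a variational principle in which the value of $F$ is prescribed exactly.

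**THEOREM 2.1.** *Let $M$, $f$, and $F$ be as above. There is a Lebesgue null set $N\subset\mathbb R$ with the following property. Suppose that $r\notin N$ is not stationary and that $\mu$ is finite near $r$ and differentiable at $r$. Then for every $\epsilon>0$ there exists $u\in M$ such that*

$$F(u)=r,\qquad\mu(r)\le f(u)<\mu(r)+\epsilon, \tag{2.3}$$

$$f(v)\ge f(u)-\big[\mu'(r)(F(u)-F(v))\big]^+-\epsilon\,d(u,v)\quad\text{for all }v\text{ near }u. \tag{2.4}$$

*In particular,*

$$|\nabla f|(u)\le|\mu'(r)|+\epsilon. \tag{2.5}$$

*Remark 2.2.* Inequality (2.4) also controls the direction of the derivative. If $f$ is differentiable on a Hilbert space, $F=\|\cdot\|$, and $r>0$, it implies that $\|f'(u)-\lambda u/r\|\le\epsilon$ for some $\lambda$ between $0$ and $\mu'(r)$.

Stationary values have to be excluded. Indeed, take $M=\mathbb Q$ with $d(u,v)=1+|u-v|$ for $u\ne v$, $F(u)=u$, and $f=0$. Then $\mu=0$, but almost every level set of $F$ is empty.

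The next theorem describes the behavior of $f$ at infinity.

**THEOREM 2.3.** *Let $M$, $f$, and $F$ be as above, and assume that*

$$\alpha:=\lim_{r\to+\infty}\ \inf_{F\ge r}f\in\mathbb R. \tag{2.6}$$

*Then at least one of the following assertions holds.*

(i) *There are stationary numbers $r_n\to+\infty$ with $\mu(r_n)\to\alpha$.*

(ii) *There is $R\ge0$ such that $\mu$ is finite and strictly monotone on $[R,+\infty)$, $\mu(r)\to\alpha$ as $r\to+\infty$,*

$$\int_R^{+\infty}|\mu'(r)|\,dr\le|\mu(R)-\alpha|, \tag{2.7}$$

*and, for almost every $r>R$ and every $\epsilon>0$, some $u\in M$ satisfies (2.3), (2.4), and (2.5).*

Weighted sequences are now easy to extract.

**COROLLARY 2.4.** *Under the hypotheses of Theorem 2.3, let $h$ satisfy (H1) and (H2). Then there is a sequence $(u_n)\subset M$ with*

$$F(u_n)\to+\infty,\qquad f(u_n)\to\alpha,\qquad\big(1+h(F(u_n))\big)|\nabla f|(u_n)\to0. \tag{2.8}$$

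*In case (ii), hypothesis (H2) is not needed.*

*Proof.* In case (i), (H2) shows that $h$ is bounded near $r_n$ for large $n$. It suffices to take for $u_n$ a sufficiently late term of a sequence (2.2) associated with $r_n$.

In case (ii), the choice $\epsilon=e^{-r}$ gives a null set $N'$ and points $u_r$, for $r\in(R,+\infty)\setminus N'$, such that

$$F(u_r)=r,\qquad\lim_{r\to+\infty}f(u_r)=\alpha,\qquad|\nabla f|(u_r)\le k(r), \tag{2.9}$$

where $k(r)=|\mu'(r)|+e^{-r}$ is integrable on $(R,+\infty)$. For each $n\geq1$, some $r\in(R+n,+\infty)\setminus N'$ satisfies $nk(r)<\omega(r)$. Otherwise, the function equal to $nk$ on this set and to $1$ on the rest of $[0,+\infty)$ would be an integrable majorant of $\omega$. The corresponding points satisfy (2.8). $\square$

In Banach spaces we can identify the weights exactly.

**THEOREM 2.5.** *Let $X\ne\{0\}$ be a real Banach space and let $h:[0,+\infty)\to[0,+\infty)$ be any function. The following assertions are equivalent.*

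(a) *$h$ satisfies (H1) and, if $\dim X=\infty$, also (H2).*

(b) *Every l.s.c. function $f:X\to\mathbb R\cup\{+\infty\}$ with $\alpha=\liminf_{\|v\|\to+\infty}f(v)\in\mathbb R$ has a sequence satisfying (2.8) with $F=\|\cdot\|$.*

(c) *$h$ is admissible for $X$.*

(d) *Every functional $I$ of the form (1.1) which satisfies $(\mathrm{PS})_h$ and $\liminf_{\|v\|\to+\infty}I(v)>-\infty$ is coercive.*

*If (a) fails, then (d) already fails for a functional with $\Psi=0$ and $\Phi\ge0$.*

Since the strong slope dominates the norm of a Gâteaux derivative, Theorem 2.5 covers the setting of Zhong [26] as well as that of [17].

*Remark 2.6.* Let $C\subset[0,+\infty)$ be closed, nowhere dense, and of infinite measure. Put $h=0$ on $C$ and $h(r)=e^r$ elsewhere. This $h$ is admissible for every $X$. That cannot be obtained by comparison with a continuous or nondecreasing weight, since any such majorant of $h$ is at least $e^r$ for $r>0$ and violates (1.4).

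Next, put $h(j+1/n)=n$ for integers $j\ge0$, $n\ge2$, and $h=0$ elsewhere. This $h$ is admissible for $X$ if and only if $\dim X<\infty$.

*Remark 2.7.* In Theorem 2.3(ii), neither the exceptional null set nor the integrable bound can be improved. Let $N\subset(0,+\infty)$ be null and let $k:[0,+\infty)\to[0,1]$ be integrable. Apply construction (4.2) below to $\omega(r)=\max\{k(r),\mathbf 1_N(r),e^{-r}\}$. It gives a bounded Lipschitz functional for which (i) fails. Its slope at every point of the sphere of radius $r>0$ is at least $k(r)$, and at least $1$ if $r\in N$.

## 3. Proofs of Theorems 2.1 and 2.3

We use Ekeland's principle [11] in the following form. If $g$ is l.s.c. and bounded below on a complete metric space, $g(w)<+\infty$, and $\eta>0$, then some $u$ satisfies $g(u)+\eta d(u,w)\le g(w)$ and $g(v)\ge g(u)-\eta d(u,v)$ for all $v$.

We also use Lusin's theorem [14, Theorem 21.10]: a continuous real function on a complete separable metric space maps Borel sets onto Lebesgue measurable sets. To apply it we need a separable reduction.

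**LEMMA 3.1.** *There is a nonempty closed separable set $Y\subset M$ such that, whenever $u\in Y$, $v\in M$, $f(v)<+\infty$, and $\eta>0$, some $v'\in Y$ satisfies*

$$d(u,v')<d(u,v)+\eta,\qquad|F(v')-F(v)|<\eta,\qquad f(v')<f(v)+\eta. \tag{3.1}$$

*Proof.* Let $D_0$ be a singleton. Given a countable set $D_k$, obtain $D_{k+1}$ by adding to it one point from each nonempty set of the form

$$\{v\in M: d(z,v)<t_1,\ t_2<F(v)<t_3,\ f(v)<t_4\},\qquad z\in D_k,\quad t_1,\dots,t_4\in\mathbb Q.$$

Let $Y$ be the closure of $\bigcup_kD_k$. Given $u$, $v$, and $\eta$, choose $z$ in some $D_k$ with $d(z,u)<\eta/3$. Choose the rationals so that the displayed set contains $v$ and so that they lie within $\eta/3$ of $d(z,v)$, $F(v)$, $F(v)$, and $f(v)$, respectively. The point selected from that set satisfies (3.1). $\square$

We fix such a set $Y$. By (3.1), $\mu$ is unchanged if the infimum in (2.1) is restricted to $Y$.

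**LEMMA 3.2.** *Let $\mu(r)\in\mathbb R$, let $\varphi:\mathbb R\to\mathbb R$ be continuous, and suppose that $\mu+\varphi$ has a local minimum at $r$. Then for every $\eta>0$ there exists $u\in Y$ with $|F(u)-r|<\eta$, $|f(u)-\mu(r)|<\eta$, and*

$$f(v)+\varphi(F(v))\ge f(u)+\varphi(F(u))-\eta d(u,v)\quad\text{for all }v\in M\text{ near }u. \tag{3.2}$$

*Proof.* Put $c=\mu(r)+\varphi(r)$. Choose $\delta\in(0,\min\{1,\eta\})$ such that $\mu+\varphi\ge c$ and $|\varphi-\varphi(r)|<\eta/2$ on $[r-\delta,r+\delta]$. The l.s.c. function $g=f+\varphi\circ F$ is at least $c$ on the complete space $Y_0=\{v\in Y:|F(v)-r|\le\delta\}$.

By (2.1), there is $w\in Y$ with $|F(w)-r|<\delta/2$ and $g(w)<c+\eta\delta/2$. Ekeland's principle gives $u\in Y_0$ with $d(u,w)<\delta/2$ and $c\le g(u)<c+\eta/2$, such that the inequality in (3.2) holds on $Y_0$. Hence $|F(u)-r|<\delta$ and $|f(u)-\mu(r)|<\eta$.

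If the inequality in (3.2) failed at some $v\in M$ with $|F(v)-r|<\delta$, then by Lemma 3.1 and the continuity of $\varphi$ it would fail at a point of $Y_0$. So it holds on the neighborhood $\{|F-r|<\delta\}$ of $u$. $\square$

Taking $\varphi=0$, we see that every local minimizer of $\mu$ at which $\mu$ is finite is stationary.

*Proof of Theorem 2.1.* For rationals $\lambda$, $b$, and $\beta>0$, let $E=E(\lambda,\beta,b)$ be the set of $u\in Y$ such that $f(u)<b$ and

$$f(u)\le f(v)+[\lambda(F(u)-F(v))]^++\beta d(u,v) \tag{3.3}$$

for all $v\in M$ near $u$.

For fixed $v\in M$ and $n\geq 1$, the set of $u$ with $d(u,v)<1/n$ which violate (3.3) is open, because $f$ is l.s.c. Hence the set of $u$ which satisfy (3.3) for all $v$ with $d(u,v)<1/n$ is closed. It follows that $E$ is a Borel subset of $Y$. By Lusin's theorem, $F(E)$ is measurable.

Up to a null set, $\mathbb R\setminus F(E)$ is a countable union of compact subsets, and almost every point of a compact set is a density point of it. Let $N$ be the union of the exceptional null sets over all rational triples. Then, for $r\notin N$ and every triple,

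$$r\in F(E)\quad\text{or}\quad r\text{ is a density point of a compact set disjoint from }F(E). \tag{3.4}$$

Let $r$ and $\epsilon$ be as in the statement, and put $p=\mu'(r)$. Choose rationals with

$$0<\beta<\epsilon/2,\qquad|\lambda-p|<\beta/2,\qquad\mu(r)<b<\mu(r)+\epsilon.$$

Since $F$ is $1$-Lipschitz, interchanging $\lambda$ and $p$ alters the right-hand side of (3.3) by at most $\beta d(u,v)/2$. So any $u\in E$ with $F(u)=r$ satisfies (2.3) and (2.4), and it is enough to prove that $r\in F(E)$.

Suppose not. By (3.4), $r$ is a density point of a compact set $C$ disjoint from $F(E)$. Since $r$ is not stationary, there is $\kappa>0$ such that

$$|\nabla f|(u)\ge\kappa\quad\text{whenever }|F(u)-r|<\kappa\text{ and }|f(u)-\mu(r)|<\kappa. \tag{3.5}$$

Fix $0<\eta<\min\{\kappa/2,\ \beta/4,\ b-\mu(r)\}$ and define

$$\varphi(t)=\eta|t-r|-p\int_r^t\mathbf 1_C(\tau)\,d\tau.$$

Differentiability of $\mu$ and the density property give

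$$\mu(t)+\varphi(t)=\mu(r)+\eta|t-r|+o(|t-r|),$$

so $\mu+\varphi$ has a local minimum at $r$. Lemma 3.2 provides $u\in Y$ with $|F(u)-r|<\eta$, $|f(u)-\mu(r)|<\eta$, and

$$f(v)\ge f(u)+p\int_{F(u)}^{F(v)}\mathbf 1_C(\tau)\,d\tau-2\eta\,d(u,v)\quad\text{for all }v\text{ near }u. \tag{3.6}$$

The integral equals $\theta(F(v)-F(u))$ for some $\theta\in[0,1]$ depending on $v$. Its product with $p$ is therefore at least $-[p(F(u)-F(v))]^+$. Since $2\eta+\beta/2<\beta$ and $f(u)<b$, it follows that $u\in E$, and hence $F(u)\notin C$.

As $C$ is closed, the integral in (3.6) then vanishes for $v$ near $u$. Thus $|\nabla f|(u)\le2\eta<\kappa$, contrary to (3.5). $\square$

**LEMMA 3.3.** *Assume (2.6). Then either $\mu$ has local minimizers $r_n\to+\infty$ with $\mu(r_n)\to\alpha$, or $\mu$ is finite and strictly monotone on some half-line $[R,+\infty)$ and tends to $\alpha$.*

*Proof.* The inequalities $\mu(r)\ge\inf_{F\ge r-1}f$ and $\mu\circ F\le f$ give $\liminf_{r\to+\infty}\mu(r)=\alpha$. Suppose that the first possibility fails. Then there are $R_0$ and $\delta>0$ such that $\mu>\alpha-\delta$ on $[R_0,+\infty)$ and no local minimizer $r>R_0$ has $\mu(r)<\alpha+\delta$. It follows that

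$$R_0\le a<b<c,\quad\mu(b)<\alpha+\delta\quad\Longrightarrow\quad\mu(b)>\min\{\mu(a),\mu(c)\}. \tag{3.7}$$

Indeed, otherwise the l.s.c. function $\mu$ would attain its minimum over $[a,c]$ at an interior point, with a value below $\alpha+\delta$.

Call a pair $(a,b)$ descending if $R_0\le a<b$, $\mu(b)\le\mu(a)$, and $\mu(b)<\alpha+\delta$. If such a pair exists, (3.7) gives $\mu(c)<\mu(b)$ for every $c>b$. Then $(b,c)$ is also descending, so $\mu(c')<\mu(c)$ for $c'>c$. Thus $\mu$ is finite and strictly decreasing on $[b,+\infty)$.

If there is no descending pair, let $R_0\le a<b$ and choose $c>b$ with $\mu(c)<\alpha+\delta$. Then $\mu(b)<\mu(c)<\alpha+\delta$, and in turn $\mu(a)<\mu(b)$. Thus $\mu$ is finite and strictly increasing on $[R_0,+\infty)$. In both cases its limit is $\alpha$. $\square$

*Proof of Theorem 2.3.* Suppose that (i) fails. Local minimizers of $\mu$ with finite value are stationary, so the second possibility in Lemma 3.3 occurs. Since $\mu(r)\to\alpha$, the failure of (i) allows us to enlarge $R$ so that $R\geq0$ and no $r\ge R$ is stationary. By Lebesgue's theorem on monotone functions, $\mu$ is differentiable almost everywhere on $(R,+\infty)$ and (2.7) holds. Theorem 2.1 gives the rest of (ii). $\square$

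## 4. Proof of Theorem 2.5

**(a) implies (b).** If $\dim X=\infty$, this is Corollary 2.4. Let $\dim X<\infty$. By compactness and lower semicontinuity, whenever $\mu(r)$ is finite there is $u_r$ with $\|u_r\|=r$ and $f(u_r)=\mu(r)$. Then

$$f(v)-f(u_r)\ge\mu(\|v\|)-\mu(r),\quad\forall v\in X.$$

Hence $|\nabla f|(u_r)=0$ if $r$ is a local minimizer of $\mu$, and $|\nabla f|(u_r)\le|\mu'(r)|$ if $\mu'(r)$ exists. In the first case of Lemma 3.3, the points $u_{r_n}$ satisfy (2.8). In the second case we have (2.9) with $k=|\mu'|$, and (H1) gives (2.8) as in Corollary 2.4.

**(b) implies (c).** If $I(u)$ is finite, convexity gives, for $0<t<1$,

$$\frac{I(u+t(v-u))-I(u)}t\le\frac{\Phi(u+t(v-u))-\Phi(u)}t+\Psi(v)-\Psi(u).$$

If $|\nabla I|(u)$ is also finite, letting $t\to0^+$ yields

$$\Phi^0(u;v-u)+\Psi(v)-\Psi(u)\ge-|\nabla I|(u)\,\|v-u\|.$$

So a suitable subsequence of the sequence in (b) satisfies (1.3) with the prescribed $\epsilon_n$.

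**(c) implies (d).** If $I$ were not coercive, $\alpha$ would be finite, and the sequence in Definition 1.2 would contradict $(\mathrm{PS})_h$.

**(d) implies (a).** Suppose that (a) fails. We construct a locally Lipschitz, noncoercive function $\Phi\ge0$ and a set $\Sigma\subset X$ meeting each sublevel set of $\Phi$ in finitely many points, such that every $u\notin\Sigma$ admits $v\neq0$ with

$$\Phi^0(u;v)\le-\tfrac1{15}\,\omega(\|u\|)\,\|v\|. \tag{4.1}$$

For $\Psi=0$, a sequence satisfying (1.3) then lies in $\Sigma$ as soon as $\epsilon_n<1/15$. If $\Phi(u_n)$ is bounded, the sequence takes only finitely many values. So $(\mathrm{PS})_h$ holds and (d) fails.

We will use the fact that, for a locally Lipschitz function, $w+tv$ may be replaced in (1.2) by $w+tv+o(t)$, where $o(t)/t\to0$ as $(w,t)\to(u,0^+)$. In particular, $v$ may be replaced by any vector $V(w)$ tending to $v$, and generalized directional derivatives can be computed in any $C^1$ chart.

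*Suppose first that (H1) fails.* By the Vitali-Carathéodory theorem [19, Theorem 2.25], an integrable real function has an integrable l.s.c. majorant. Hence there is an integrable l.s.c. function $g$ with $\omega\le g\le1$. The functional

$$\Phi(u)=\int_0^{\|u\|}g(\tau)\,d\tau \tag{4.2}$$

is bounded and Lipschitz. For $u\neq0$, the choice $V(w)=-w$ and the lower semicontinuity of $g$ give $\Phi^0(u;-u)\le-g(\|u\|)\|u\|$. Thus (4.1) holds with $\Sigma=\{0\}$.

*Suppose now that $\dim X=\infty$ and (H2) fails.* By compactness of bounded closed intervals, there are numbers $\rho_n$ with $\rho_1\ge7$ and $\rho_{n+1}\ge\rho_n+5$ such that $h$ is unbounded in every neighborhood of each $\rho_n$. Near each of these radii we shall cut a valley of infinite length into a coercive function. Most of the bottom of the valley will lie on spheres where $\omega$ is very small.

Choose $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$, and let $Z=\ker e^*$.

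*Step 1: a tube in $Z$.* By Mazur's theorem, every infinite dimensional Banach space contains a normalized basic sequence with basis constant at most $2$ (see [1, Chapter 1]). Extending the coordinate functionals and reindexing, we get a biorthogonal system $(z_j,z_j^*)_{j\in\mathbb Z}$ in $Z\times Z^*$ with $\|z_j\|=1$ and $\|z_j^*\|\le4$. Put

$$\zeta(s)=\sum_j[1-|s-j|]^+z_j\quad(s\in\mathbb R),\qquad\ell_j=z_{j+1}^*-z_{j-1}^*.$$

Then $\|\zeta(s)\|\le1$, $\zeta$ is $2$-Lipschitz, and $\langle\ell_j,\zeta(s)\rangle=s-j$ for $|s-j|\le1$. Moreover,

$$\|\zeta(s)-\zeta(s')\|\ge\tfrac18\min\{1,|s-s'|\}. \tag{4.3}$$

To see this, let $j$ be an integer nearest to $s$, and apply $\ell_j$ if $|s'-j|\le1$ and $z_j^*$ otherwise.

Define $\ell(s)=\ell_j$ for $|s-j|\le1/4$, and extend $\ell$ affinely to the remaining intervals. Then $\|\ell(s)\|\le8$ and $\ell$ is $32$-Lipschitz. Since $\ell(s)$ is a convex combination of those $\ell_j$ with $|s-j|\le3/4$,

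$$\langle\ell(s),\zeta(s')-\zeta(s)\rangle=s'-s\quad\text{if }|s'-s|\le\tfrac14. \tag{4.4}$$

Let $\delta=10^{-4}$ and $T=\{w\in Z:\operatorname{dist}(w,\zeta(\mathbb R))<\delta\}$. Every $w\in T$ can be written as

$$w=\zeta(s)+y,\qquad\langle\ell(s),y\rangle=0,\qquad\|y\|<17\delta. \tag{4.5}$$

Indeed, let $\|w-\zeta(s_0)\|<\delta$. On the interval $|s-s_0|\le8\delta$, we have

$$\langle\ell(s),w-\zeta(s)\rangle=\langle\ell(s),w-\zeta(s_0)\rangle+s_0-s.$$

This continuous function changes sign there, and a zero of it gives (4.5).

Consider two such representations $w=\zeta(s)+y$ and $w'=\zeta(s')+y'$ with $\|w-w'\|\le1/100$. By (4.3), $|s-s'|\le1/4$. Then (4.4) gives

$$\big|\langle\ell(s),w'-w\rangle-(s'-s)\big|=\big|\langle\ell(s)-\ell(s'),y'\rangle\big|\le32\|y'\|\,|s'-s|\le\tfrac12|s'-s|. \tag{4.6}$$

Hence $|s'-s|\le16\|w'-w\|$. So (4.5) determines functions $s(w)$ and $y(w)$ on $T$, which are locally Lipschitz with uniform constants. From (4.6) we also obtain

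$$s(w')-s(w)=\langle\ell(s_0),w'-w\rangle+o(\|w'-w\|)\quad\text{as }w,w'\to\zeta(s_0). \tag{4.7}$$

Finally, uniqueness in (4.5) shows that, if $0\le t\le1$ and $w-ty(w)\in T$,

$$s(w-ty(w))=s(w),\qquad y(w-ty(w))=(1-t)y(w). \tag{4.8}$$

*Step 2: the bottom of a valley.* Fix $\rho=\rho_n$, and put

$$a=\rho-1\ge6,\qquad K=10^5,\qquad\delta_j=\frac{2^{-j}}{100K}\quad(j\ge0).$$

Choose $r_j$ with $|r_j-\rho|\le\delta_j$ and $\omega(r_j)\le2^{-j-3}$. Let $r:\mathbb R\to\mathbb R$ be the continuous function which equals $\rho$ on $(-\infty,0]$ and at the integers, equals $r_j$ on $J_j=(j+\delta_j,\,j+1-\delta_j)$, and is affine on the remaining intervals. It is $1$-Lipschitz, and $1/2\le r(s)-a\le3/2$.

For fixed $s$, the function $\nu(x,s)=\|ae+x(e+\zeta(s))\|$ is convex in $x\ge0$ and satisfies $a+x\le\nu(x,s)\le a+2x$. Its difference quotients in $x$ are therefore at least $1$. Hence there is a unique $c(s)>0$ with $\nu(c(s),s)=r(s)$, and

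$$\tfrac14\le c(s)\le\tfrac32,\qquad|c(s)-c(s')|\le|r(s)-r(s')|+\tfrac32\|\zeta(s)-\zeta(s')\|\le4|s-s'|. \tag{4.9}$$

In particular, $1/c$ is $64$-Lipschitz.

For $s\in J_j$, the number $1/c(s)$ is the Minkowski functional of the convex set $\{v:\|ae+v\|\le r_j\}$ at $e+\zeta(s)$. Since $\zeta$ is affine on $J_j$, the function $1/c$ is convex there. Consequently $c$ is strictly differentiable at all but countably many points of $J_j$.

Because $\sum_j2\delta_j=1/(25K)$, we can choose an open set $O\subset\mathbb R$ which contains these countably many points and all of $\mathbb R\setminus\bigcup_jJ_j$, and such that $O\cap(0,+\infty)$ has measure at most $1/(20K)$. Define

$$g=5K\ \text{ on }O,\qquad g=2^{-j-3}\ \text{ on }J_j\setminus O,\qquad G(s)=\int_s^{+\infty}g(\tau)\,d\tau.$$

Then $G$ is positive and Lipschitz, $G\le1/2$ on $[0,+\infty)$, and $G(s)\to0$ as $s\to+\infty$.

*Step 3: the functional.* The formula

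$$u=ae+x(e+w),\qquad x>0,\quad w\in T,$$

defines a $C^1$ chart on an open set $U\subset X$. In this chart $\langle e^*,u\rangle=a+x$ and $\|e+w\|\le3$. Writing $s=s(w)$ and $y=y(w)$, set

$$\xi=\frac{x}{c(s)},\qquad H=G(s)+K\|y\|,\qquad q=|1-\xi|+\xi H,$$

and let $W=\{u\in U:aq\le a+x\}$. We have $x\le\frac32\xi$, $q\ge1+\xi(H-1)$, and $q\ge\frac23x-1$. Since $a\ge6$, these imply

$$H\le2,\qquad\|y\|\le2/K<\delta,\qquad x\le4\qquad\text{on }W. \tag{4.10}$$

The set $W\cup\{ae\}$ is closed in $X$. Indeed, consider a convergent sequence in $W$. If its $x$-coordinates tend to $0$, its limit is $ae$. Otherwise its $w$-coordinates converge to a point at distance at most $2/K$ from $\zeta(\mathbb R)$, so the limit lies in $U$, and hence in $W$.

Let $P=a+x-aq$ on $W$ and $P=0$ on $X\setminus W$. Thus $P=[a+x-aq]^+$ on $U$. We claim that $P$ is Lipschitz. For $u,u'\in U$ we have

$$|x-x'|\le\|u-u'\|,\qquad x\|w-w'\|\le4\|u-u'\|.$$

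Near any point of $W$, the functions $1/c(s)$ and $H/c(s)$ of $w$ are bounded and Lipschitz, with constants independent of the point. Therefore $\xi$, $\xi H$, and $P$ are Lipschitz in $u$ near that point, again with a constant independent of it. Also, $P$ vanishes near every point outside $W\cup\{ae\}$. It is continuous at $ae$, because $0\le P\le x+a\xi\le(1+4a)x$ on $W$. Restricting $P$ to segments proves the claim.

Restore the index $n$, writing $a_n$, $W_n$, and $P_n$. Define

$$A(u)=\max\{\langle e^*,u\rangle,\tfrac12\|u\|\},\qquad\Phi=A-\sum_nP_n,\qquad\Sigma=\{0\}\cup\{a_ne:n\ge1\}.$$

The function $P_n$ vanishes outside the slab $a_n\le\langle e^*,u\rangle\le a_n+4$, and these slabs are at distance at least $1$ from one another. So $\Phi$ is locally Lipschitz. On $W_n$ we have $\|u\|\le a_n+3x<2(a_n+x)$, and therefore

$$\Phi=\min\{a_n+x,\ a_nq\}\quad\text{near every point of }W_n. \tag{4.11}$$

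Outside the sets $W_n$ we have $\Phi=A$. Thus $\Phi\ge0$ and $\Phi(a_ne)=a_n\to+\infty$, so $\Sigma$ meets each sublevel set in a finite set.

For $s\ge0$, the point $a_ne+c(s)(e+\zeta(s))$ lies in $W_n$, and the value of $\Phi$ there is $a_nG(s)$. Letting $s\to+\infty$ gives $\inf_{W_n}\Phi=0$ for every $n$. Hence $\Phi$ is not coercive.

*Step 4: proof of (4.1).* If $u\notin\Sigma$ belongs to no $W_n$, then $\Phi=A$ near $u$. By positive homogeneity, $\Phi^0(u;-u)=-A(u)\le-\|u\|/2$, which gives (4.1) because $\omega\le1$.

Let $u\in W_n$, and drop the index $n$. A direction $(m,k)\in\mathbb R\times Z$ in the chart corresponds at $u$ to the vector

$$v=m(e+w)+xk,\qquad\|v\|\le3|m|+x\|k\|. \tag{4.12}$$

Let $\Delta$ denote the increment of a function from $(x',w')$ to $(x'+tm,w'+tk)$, where $(x',w')\to(x,w)$ and $t\to0^+$. Quantities without $\Delta$ are evaluated at $u$. By (4.10) and (4.11),

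$$\Delta q\le3|\Delta\xi|+\xi\,\Delta H+o(t),\qquad\Delta\Phi\le\max\{mt,\ a\,\Delta q\}. \tag{4.13}$$

*Case 1: $y\ne0$ or $s\in O$.* Take $m=-x$.

If $y\ne0$, take $k=-y/\|y\|$. Replacing $k$ by $-y(w')/\|y(w')\|$ and using (4.8), we find $\Delta s=o(t)$ and $\Delta\|y\|=-t+o(t)$.

If $y=0$ and $s\in O$, let $k$ be the right derivative of $\zeta$ at $s$. By (4.4) and (4.7), $\Delta s=t+o(t)$. Hence $\Delta(G\circ s)=-5Kt+o(t)$ and $\|\Delta y\|\le4t+o(t)$.

In both situations,

$$\|k\|\le2,\qquad|\Delta s|\le t+o(t),\qquad\Delta H\le-Kt+o(t).$$

Moreover, $|\Delta\xi|\le(\xi+64x)t+o(t)\le97\xi t+o(t)$. So (4.13) gives $\Delta q\le(291-K)\xi t+o(t)$, and then $\Phi^0(u;v)\le-x$. Since $\|v\|\le5x$, (4.1) follows.

In the remaining cases $y=0$ and $s\in J_j\setminus O$ for some $j\geq0$. In particular, $H=G(s)\le1/2$.

*Case 2: $\xi>1$.* Near $u$ we have $q=\xi(1+H)-1$. For $(m,k)=(-x,0)$ this gives $\Delta q\le-\xi t+o(t)$. By (4.13), $\Phi^0(u;v)\le-x$, while $\|v\|\le3x$.

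*Case 3: $\xi<1$.* Near $u$ we have $q=1-\xi(1-H)<1$, so $\Phi=aq$ there. For $(m,k)=(x,0)$ we get $\Phi^0(u;v)\le-a\xi/2\le-x$, while $\|v\|\le3x$.

*Case 4: $\xi=1$.* Now $x=c(s)$ and $w=\zeta(s)$, so $\|u\|=r_j$. Since $q=H\le1/2$ at $u$, again $\Phi=aq$ near $u$. Take $(m,k)=(c'(s),\zeta'(s))$.

By (4.4) and (4.7), $\Delta s=t+o(t)$. Strict differentiability of $c$ at $s$ then gives $\Delta\xi=o(t)$. As $\zeta$ is affine on $J_j$, we have $\Delta y=(t-\Delta s)k=o(t)$. As $g\ge2^{-j-3}$ on $J_j$, it follows that $\Delta H\le-2^{-j-3}t+o(t)$. By the first inequality in (4.13),

$$\Phi^0(u;v)\le-a\,2^{-j-3}\le-\omega(r_j)=-\omega(\|u\|).$$

Finally, $\|v\|\le15$ by (4.9) and (4.12).

Thus (4.1) holds in every case, and Theorem 2.5 is proved. $\square$
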